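# Recovering the Remote History of the Attachment Rule from One Random Recursive Tree

Claude

*Autonomous unpublished manuscript*

A tree grows by affine attachment, with a parameter $\gamma_j$ that may change at every step and may depend on the past. The parameter stays in a known interval $[0,\bar\gamma]$ with $0<\bar\gamma<1$, and only the unlabelled tree of size $n$ is observed. We estimate the mean of the parameter up to time $m$ with error $O(1/\ln m)$, for all $3\le m\le n$, with a constant that does not depend on $n$. For large $m\le n/2$, no estimator does better by more than a constant factor. In the same range, if the parameter is $\beta$-Hölder between times $m/2$ and $2m$, the minimax error for $\gamma_m$ is of order $(\ln m)^{-\beta}$.

## 1 Introduction

### 1.1 Overview and Motivation

Random recursive trees model populations and networks that grow one individual at a time. In the affine attachment model, each newcomer chooses a vertex of degree $d$ with probability proportional to $d+a$. With $\gamma=1/(2+a)$, uniform attachment is the case $\gamma=0$ and preferential attachment is the case $\gamma=1/2$.

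One would like to know how much of the growth can be read from the final tree. For a fixed rule, the unknown is the order of arrival. This problem is studied by Briend et al. [6], Counathe [8], and Bäumler, Briend and Jorritsma [3]. Counathe measures the risk separately at each arrival time, and mentions without pursuing it the case where $a$ changes in time [8, Section 4.2]. In that case the rule has a history of its own. We determine how accurately this history can be reconstructed at each past time.

Earlier work deals with parameters that are constant or change finitely often. Gao and van der Vaart [11] estimate a constant parameter. Bhamidi, Jin and Nobel [5] locate a change at a time proportional to $n$. The threshold for detecting a late change from one snapshot follows from Bet et al. [4], Kaddouri, Naulet and Gassiat [12], and Du, Gong and Xu [9]. Early times are harder to reach. Banerjee, Bhamidi and Carmichael [2] show that an early change is invisible in the limiting degree distribution, although it affects the maximal degree. The initial tree is also known to leave a lasting trace (see Marchand and Manolescu [15]).

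We allow any sequence $(\gamma_j)$ in $[0,\bar\gamma]$, where $0<\bar\gamma<1$, and set $\Gamma_m=\sum_{j=2}^{m-1}\gamma_j$. Theorems 3.2 and 3.4 show that, for all large $m$ and **all** $n\ge 2m$,

$$\inf_{\hat\Gamma_m}\ \sup_{(\gamma_j)}\ \mathbb E\,|\hat\Gamma_m-\Gamma_m|\ \asymp\ \frac{m}{\ln m}.$$

Thus later affine growth, however long, does not erase the record of the rule. The upper bound holds even if each $\gamma_j$ is chosen by an adversary who sees the tree, and it holds at all late enough times simultaneously (Corollary 3.3). The estimator reads only the undated genealogy of about $m$ sampled vertices, whereas the lower bound allows the use of the whole tree. Section 4 gives the exact order of the risk for $\gamma_m$ under a local smoothness assumption. Our constants are very large, and we make no claim about practical sample sizes.

The upper bound uses vertices from which three large branches emanate. Such a vertex is old, and what remains after removing the three branches has grown at a rate that depends on $\gamma$. We show that the logarithm of the generating function of these remainders is, up to a small error, linear in the unknown rule. This gives order $\ln m$ moments of the rule. The lower bound uses two oscillating rules whose iterated integrals agree exactly up to order $\ln m$.

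Several ingredients are known. The exponential formula (9) is a Markov–Krein transform (see Kerov [13]). Passing from $k$ moments to accuracy $1/k$ is a standard device (see Kong and Valiant [14]). The continuous-time embedding goes back to Athreya and Karlin [1], and splitting the growth into small clusters above a revealed initial tree is an idea used in [9]. The iterated integrals form the signature of a path; see [7] for their probabilistic reading and [17] for rates of reconstruction from truncated signatures. Oscillating alternatives are used in a related trace reconstruction problem by Rivkin, Valiant and Valiant [16].

### 1.2 Notations

Fix $\bar\gamma\in(0,1)$. The tree $T_2$ is the edge $\{1,2\}$. Let $(\mathcal F_j)$ be a filtration to which the trees $T_j$ are adapted. A *rule* is an adapted sequence $(\gamma_j)_{j\ge2}$ with values in $[0,\bar\gamma]$. The tree grows according to

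$$\mathbb P(j+1\text{ connects to }v\mid\mathcal F_j)=\frac{1+\gamma_j(d_v-2)}{j-2\gamma_j},$$

where $d_v$ is the degree of $v$ in $T_j$. This is affine attachment with $\gamma_j=1/(2+a_j)$. Taking $\bar\gamma=1/2$ covers all $a_j\in[0,\infty]$, and larger $\bar\gamma$ allows negative $a_j$.

An *estimator* is a possibly randomized function of the unlabelled, unrooted tree $T_n$. We put $\gamma(u)=\gamma_{\lfloor u\rfloor}$ for $u\ge2$ and $\gamma(u)=0$ for $u<2$, so that $\Gamma_j=\int_0^j\gamma(u)\,du$. A *branch* of a tree is one of the two components left by deleting an edge.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the positive constants $c,C$ may depend on $\bar\gamma$, and on the smoothness parameters $\beta,\Lambda$ when these are present. They never depend on $m$, $n$ or the rule. In proofs, $m$ is larger than such a constant. The upper bounds are trivial otherwise.

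### 1.3 Estimation Procedure

Fix a scale $m\le n$ and set

$$\tau=\frac mn,\quad \rho=\frac m{m+n},\quad m_1=\lfloor m^{9/10}\rfloor,\quad \nu=\frac{\rho n}{m_1},\quad R=m^{(1-\bar\gamma)/200},\quad p=\frac{20}{1-\bar\gamma}.$$

Note that $m/2\le\rho n\le m$ and $R^p=m^{1/10}$, and that $\nu\ge1$ for large $m$.

**The statistic.** Mark each vertex of $T_n$ with probability $\rho$, independently of each other and of $\mathcal F_n$. Write $\xi(H)$ for the number of marks in a set $H$. For a vertex $v$, let $\xi_1(v)\ge\xi_2(v)\ge\cdots$ be the numbers of marks in the components of $T_n-v$, completed by zeros. Thus $\xi_1$ is a sampled version of the Jordan centrality. Let

$$\xi_0(v)=\xi(T_n)-\xi_1(v)-\xi_2(v)-\xi_3(v),$$

and define

$$N(z)=\sum_{v\in T_n}\chi\Big(\frac{\xi_3(v)}{\nu}\Big)z^{\xi_0(v)},\qquad \chi(s)=\min\Big(1,\frac s{R^2}\Big)^p\,\mathbb 1_{\{s\ge R\}}.$$

Given $m$ and $n$, this polynomial depends only on the *genealogy* of the sample. By this we mean the marked subtree spanned by the sample, with its unmarked vertices of degree two suppressed.

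**Moments.** We parametrize the time interval $[0,n]$ by $y\in[0,1]$, or by $\theta\in[0,\pi]$, through

$$u=m\,\frac{1-y}{\tau+y},\qquad y=\cos^2(\theta/2).\tag{1}$$

Define

$$\mu_i=\int_0^1y^i\,\gamma(u)\,dy,\qquad \lambda(z)=m\,\frac{1-z}{1+\tau z}.$$

We estimate $\mu_i$ by the coefficient $\hat\mu_i$ in the formal expansion

$$\ln\frac{\lambda(z)N(z)}{mN(0)}=\sum_{i\ge0}\hat\mu_i\,z^{i+1}.$$

**Inversion.** Let $f(\theta)=\gamma(u(\theta))$ on $(0,\pi)$, extended to an odd $2\pi$-periodic function. Define the polynomial $P_r$ by $\sin(r\theta)=P_r(y)\sin\theta$. The sine coefficients of $f$ are

$$b_r=\frac2\pi\int_0^\pi f(\theta)\sin(r\theta)\,d\theta=\frac4\pi\int_0^1P_r(y)\gamma(u)\,dy.$$

They are linear combinations of the $\mu_i$. Let $\hat b_r$ be the same combinations of the $\hat\mu_i$. Fix once and for all an even smooth function $\eta:\mathbb R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1,1]$. With $k=\lfloor(\ln R)/18\rfloor$, put

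$$\hat f(\theta)=\sum_{r=1}^k\eta(r/k)\,\hat b_r\sin(r\theta).$$

Let $\theta_j$ be given by $u(\theta_j)=j$. Our estimators are

$$\hat\Gamma_j=\int_0^{\theta_j}\hat f(\theta)\,u'(\theta)\,d\theta\quad(j\le m),\qquad \hat\gamma_m=\hat f(\theta_m),$$

projected onto $[0,j]$ and $[0,1]$ respectively. If $N(0)=0$ or $k=0$, we set them to zero.

The following identity is used throughout. The case $b=1$ appears in [8, Section 4.1].

**Lemma 1.1.** *Let $S\subset T_j$ be connected, with $s$ vertices and $b$ edges leading out of $S$. Given $\mathcal F_j$, vertex $j+1$ connects to $S$ with probability*

$$\frac{s+(b-2)\gamma_j}{j-2\gamma_j}.$$

*Proof.* The degrees in $S$ sum to $2(s-1)+b$, so $\sum_{v\in S}(d_v-2)=b-2$. □

## 2 Martingale Preliminaries

This section contains three lemmas, valid for every rule. The first says that the sample reveals the sizes that the large branches had at time $m_1$. For a branch $H$ of $T_n$, write $s(H)=|H\cap T_{m_1}|$.

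**Lemma 2.1.** *With probability at least $1-C/m$, every branch $H$ of $T_n$ satisfies*

$$\Big|\frac{\xi(H)}\nu-s(H)\Big|\le\sqrt{s(H)+1}\,\ln^4m.\tag{2}$$

*Proof.* We use Freedman's inequality [10]. For a martingale started at $0$ with increments bounded by $1$, the probability of reaching absolute value $t$ while the predictable variance is at most $V$ is at most $2\exp(-t^2/(2V+2t))$.

Fix a branch of $T_i$, with $i\ge4$. Let $s_j$ be the size of the same side of the same edge at time $j\ge i$, and let $Y_j=is_j/j$. Then

$$Y_{j+1}-Y_j=\frac i{j+1}\Big(s_{j+1}-s_j-\frac{s_j}j\Big).$$

By Lemma 1.1, the conditional mean of $s_{j+1}-s_j$ is within $2/j$ of $s_j/j$. The total drift of $Y$ is therefore at most $\sum_{j\ge i}2i/(j(j+1))=2$ in absolute value. Its martingale increments are bounded by $1$ and have conditional variance at most $i(Y_j+2)/(j+1)^2$. Until $|Y_j-s_i|$ reaches $t$, these variances sum to at most $s_i+t+2$. Hence, for $t\ge4$,

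$$\mathbb P\Big(\max_{i\le j\le n}|Y_j-s_i|\ge t\ \Big|\ \mathcal F_i\Big)\le2\exp\Big(-\frac{t^2}{16(s_i+t)}\Big).$$

Apply this to each branch of $T_{m_1}$, with $i=m_1$ and $t=\sqrt{s_i}\ln^2m$. Apply it also to the branch $\{i\}$ of $T_i$ for each $i>m_1$, with $t=(i/m_1)\ln^2m$. The failure probabilities sum to $O(1/m)$, uniformly in $n$. Taking complements covers the remaining branches. Outside the failure event, every branch of $T_n$ satisfies

$$\Big|\frac{m_1|H|}n-s(H)\Big|\le2\sqrt{s(H)+1}\,\ln^2m.\tag{3}$$

Now condition on $\mathcal F_n$ and list the vertices in depth-first order. Every branch is a cyclic interval of this list. Cut the list into at most $m+1$ blocks of length at most $\lceil1/\rho\rceil$, and apply Bernstein's inequality to the $O(m^2)$ unions of cyclically consecutive blocks. Any cyclic interval lies between two such unions, possibly empty, whose expected numbers of marks are within $4$ of its own. With probability at least $1-C/m$, all branches thus satisfy

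$$\big|\xi(H)-\rho|H|\big|\lesssim\big(\sqrt{\rho|H|}+1\big)\ln^2m.$$

By (3), $\rho|H|/\nu=m_1|H|/n\lesssim(s(H)+1)\ln^2m$. Dividing the last display by $\nu\ge1$ and adding (3) gives (2). □

The second lemma provides many old vertices with three large branches and nothing else attached.

**Lemma 2.2.** *With probability at least $1-C/m$, the tree $T_{m_1}$ has at least $c\,m^{0.81}$ vertices of degree three whose removal leaves three components of size at least $R^2$.*

*Proof.* We start with a general observation. Let $X_j$ be adapted, defined on an interval of times up to $m$, with increments bounded by $2$. By Azuma's inequality, with probability at least $1-C/m$, the differences $X_{j+1}-\mathbb E[X_{j+1}\mid\mathcal F_j]$ have sum at most $\sqrt m\ln m$ in absolute value over every interval.

Suppose that $\mathbb E[X_{j+1}\mid\mathcal F_j]\ge q_jX_j+x_j$ with $q_j\in[0,1]$. For $i<l$, put $\pi_j=q_j\cdots q_{l-1}$, with $\pi_l=1$. These weights are nondecreasing in $j$ and lie in $[0,1]$. On the event above, iteration and summation by parts give

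$$X_l\ge\pi_iX_i+\sum_{j=i}^{l-1}\pi_{j+1}x_j-\sqrt m\ln m.\tag{4}$$

The reverse inequality, with error $+\sqrt m\ln m$, holds under the reverse hypothesis.

Root the tree at vertex $1$ and let $m_0=\lfloor m^{0.87}\rfloor$. Among the non-root vertices of $T_j$, let $Z_1(j)$ count the leaves, $Z_2(j)$ those whose only child is a leaf, and $Z_3(j)$ those with exactly two children, both leaves. Put $Z_0(j)=j$. By Lemma 1.1, for $r=1,2,3$ and $j\ge8$,

$$\mathbb E[Z_r(j+1)\mid\mathcal F_j]\ge\Big(1-\frac4j\Big)Z_r(j)+(1-\bar\gamma)\frac{Z_{r-1}(j)}j.$$

Apply (4) with $i=\lceil l/2\rceil$, successively for $r=1,2,3$. This gives $Z_r(l)\gtrsim l$ for $2^{r-3}m_0\le l\le m_0$. In particular, $Z_3(m_0)\gtrsim m_0$.

We now follow the vertices counted by $Z_3(m_0)$, whose subtrees are disjoint. Let $U_j$ be the number of them that still have degree three at time $j\ge m_0$. Let $V_j$ be the sum over these survivors of $1/s+1/s'$, where $s,s'$ are the sizes of the subtrees of their two children. Both processes have increments bounded by $2$. Set

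$$q_j=1-\frac{1+\gamma_j}{j-2\gamma_j},\qquad\alpha=\frac{1-\bar\gamma}2.$$

Lemma 1.1 and the inequality $(s-\gamma_j)/(s+1)\ge\alpha$ give

$$\mathbb E[U_{j+1}\mid\mathcal F_j]=q_jU_j,\qquad \mathbb E[V_{j+1}\mid\mathcal F_j]\le\Big(q_j-\frac\alpha j\Big)V_j\le q_j\Big(1-\frac\alpha j\Big)V_j.$$

Let $\Pi=\prod_{j=m_0}^{m_1-1}q_j$. Then $\Pi\gtrsim(m_0/m_1)^2$, so $\Pi U_{m_0}\gtrsim m^{0.81}$. Moreover $(m_0/m_1)^\alpha\asymp R^{-3}\ge m^{-0.015}$. The error term in (4) is therefore negligible for both processes. As $V_{m_0}=2U_{m_0}$, we obtain

$$U_{m_1}\ge\tfrac12\Pi U_{m_0},\qquad V_{m_1}\lesssim R^{-3}\,\Pi U_{m_0}.$$

At most $R^2V_{m_1}\le U_{m_1}/2$ survivors have $\min(s,s')<R^2$. The third component of each survivor contains all the other survivors, so its size also exceeds $R^2$. □

Let $\mathcal S$ be the set of $v\in T_{m_1}$ such that exactly three components of $T_{m_1}-v$ have size at least $R/2$. We call such components *heavy*. For $v\in\mathcal S$ and $j\ge m_1$, the *bush* $S_v(j)$ is the component of $v$ in $T_j$ after deleting the three edges that lead to the heavy components. Write $B_v(j)=|S_v(j)|$ and $\xi_v=\xi(S_v(n))$.

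The bushes are disjoint. Indeed, a vertex in a non-heavy component of $T_{m_1}-v$ has at most one heavy component of its own, so it is not in $\mathcal S$. Two distinct vertices of $\mathcal S$ therefore lie in heavy components of each other, which separates their bushes.

For complex $z$ with $|z|\le1/2$, the number $\lambda=\lambda(z)$ satisfies $m/3\le|\lambda|\le3m$ and $|\arg\lambda|\le\pi/3$. Hence $\operatorname{Re}\lambda\ge m/6$. Define

$$\zeta_j=\frac j{j+\lambda},\qquad A_j=\exp\int_{m_1}^j\gamma(u)\Big(\frac1u-\frac1{u+\lambda}\Big)du,\qquad\Phi(z)=\frac{\zeta_{m_1}}{A_n}.$$

We have $A_{j+1}/A_j=(\zeta_{j+1}/\zeta_j)^{\gamma_j}$, and $|\zeta_j|$ increases to $1$. Consequently,

$$|\zeta_{m_1}|\asymp m^{-1/10},\qquad|A_j|\lesssim m^{1/10},\qquad|\Phi(z)|\gtrsim m^{-1/5}.\tag{5}$$

**Lemma 2.3.** *For any $\mathcal F_{m_1}$-measurable weights $x_v\in[0,1]$ and any $|z|\le1/2$,*

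$$\mathbb E\,\bigg|\frac1{\Phi(z)}\sum_{v\in\mathcal S}x_vz^{\xi_v}-\sum_{v\in\mathcal S}x_v\,\zeta_{m_1}^{B_v(m_1)-1}\bigg|\lesssim m^{7/10}.$$

*Proof.* We show that $X_j=A_j\sum_vx_v\zeta_j^{B_v(j)}$ is nearly a martingale. Put

$$\kappa_j=\frac m{j+m},\qquad\varepsilon_j=\frac{\zeta_{j+1}}{\zeta_j}-1=\frac{\lambda}{j(j+1+\lambda)}.$$

Then $1-\zeta_{j+1}=j\varepsilon_j$, $|\varepsilon_j|\lesssim\kappa_j/j$ and $|\zeta_j|\le e^{-c\kappa_j}$. Write $B=B_v(j)$. Since three edges leave a bush, Lemma 1.1 gives

$$\mathbb E\big[A_{j+1}\zeta_{j+1}^{B_v(j+1)}\mid\mathcal F_j\big]=A_j\zeta_j^B\,(1+\varepsilon_j)^{B+\gamma_j}\Big(1-(B+\gamma_j)\varepsilon_j\frac j{j-2\gamma_j}\Big).$$

As $1\le B\le j$, we have $B|\varepsilon_j|\lesssim1$. The first-order terms in the last two factors cancel, and their product is

$$1+O\big(B^2|\varepsilon_j|^2+B|\varepsilon_j|/j\big)=1+O\Big(\frac{(B\kappa_j)^2+B\kappa_j}{j^2}\Big).$$

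Since $|\zeta_j|^B\le e^{-cB\kappa_j}$, each bush contributes a drift $O(m^{1/10}/j^2)$. There are at most $m_1$ bushes, so the total drift of $X$ after time $m_1$ is $O(m^{1/10})$.

At most one bush grows at each step, and $A_{j+1}$ is $\mathcal F_j$-measurable. The martingale increments of $X$ are thus bounded by $2|A_{j+1}||1-\zeta_{j+1}|\lesssim m^{1/10}\kappa_j$. As $\sum_{j\ge1}\kappa_j^2\le m$, we obtain

$$\mathbb E|X_n-X_{m_1}|\lesssim m^{3/5}.$$

Finally, $\zeta_n=1-\rho+\rho z$. Given $\mathcal F_n$, the variables $z^{\xi_v}$ are therefore independent and bounded by $1$, with means $\zeta_n^{B_v(n)}$. Hence $\mathbb E|A_n\sum_vx_vz^{\xi_v}-X_n|\lesssim m^{3/5}$. Add the two bounds and divide by $|\zeta_{m_1}|$. □

## 3 Arbitrary Rules

### 3.1 Upper Bound

We first show that the low moments of the rule are estimated with polynomial accuracy.

**Proposition 3.1.** *For every rule, every large $m$ and every $n\ge m$, with probability at least $1-Cm^{-1/10}$ we have $N(0)>0$ and*

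$$|\hat\mu_i-\mu_i|\lesssim4^iR^{-1/3}\qquad\text{for all }i\ge0.$$

*Proof.* Put $\delta=R^{-1/3}$. For $v\in\mathcal S$, let $s_v$ be the size of its smallest heavy component at time $m_1$. Set

$$w_v=\chi(s_v),\qquad W=\sum_{v\in\mathcal S:\,B_v(m_1)=1}w_v.$$

We work on the events of Lemmas 2.1 and 2.2. The latter gives $W\gtrsim m^{0.81}$, so $m^{4/5}\lesssim\delta W$.

We begin by replacing the observed weights $\chi(\xi_3(v)/\nu)$ by the weights $w_v$, which are $\mathcal F_{m_1}$-measurable. Suppose that $\chi(\xi_3(v)/\nu)>0$. By (2), the three components of $T_n-v$ with the most marks satisfy $s(H)\ge R/2$. Since $T_{m_1}$ is connected, it contains $v$. If $v\in\mathcal S$, these three components extend its heavy components, and $\xi_0(v)=\xi_v$. Otherwise $v$ has a fourth heavy component, and (2) gives $\xi_0(v)\ge\xi_4(v)\ge R/4$.

For any $v\in\mathcal S$, (2) shows that three components of $T_n-v$ have at least $(1-\delta)\nu s_v$ marks, and that all but two have at most $(1+\delta)\nu s_v$ marks. Thus $|\xi_3(v)/\nu-s_v|\le\delta s_v$. If both numbers are at least $R$, their images under $\chi$ have ratio $1+O(\delta)$. If not, both images are at most $(2/R)^p\lesssim m^{-1/10}$. For $|z|\le1/2$, it follows that

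$$\Big|N(z)-\sum_{v\in\mathcal S}w_vz^{\xi_v}\Big|\lesssim\sum_{v\in\mathcal S}\big(\delta w_v+m^{-1/10}\big)2^{-\xi_v}+m\,2^{-R/4}.\tag{6}$$

Next we apply Lemma 2.3 with $x_v=w_v$ and with $x_v=1$. By (5), the bushes with $B_v(m_1)\ge2$ contribute $O(m^{4/5})$ to the second sum in that lemma. The difference in the lemma is holomorphic in $z$. By Cauchy's formula, its maximal modulus on $|z|\le1/4$ is at most twice its mean modulus on $|z|=1/2$. Markov's inequality then shows that, with probability at least $1-Cm^{-1/10}$,

$$\sum_{v\in\mathcal S}w_vz^{\xi_v}=\Phi(z)\big(W+O(m^{4/5})\big)\qquad\text{for }|z|\le\tfrac14\text{ and for }z=\tfrac12,\tag{7}$$

$$\sum_{v\in\mathcal S}2^{-\xi_v}\lesssim\Phi(\tfrac12)\,m^{9/10}.\tag{8}$$

It remains to compute $\Phi$. From (1), we have $\tau+y=(1+\tau)m/(u+m)$ and $dy/du=-(\tau+y)/(u+m)$. A direct calculation gives

$$\frac1{u+\lambda(z)}=\frac{1+\tau z}{(u+m)(1-zy)},\qquad\text{so}\qquad\frac1{u+\lambda(z)}-\frac1{u+m}=-\frac{dy}{du}\,\frac z{1-zy}.$$

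We integrate the last identity against $\gamma(u)\,du$ on $[0,n]$. The interval $[0,m_1]$ contributes $O(m^{-1/10})$. Since also $\lambda\zeta_{m_1}=m_1(1+O(m^{-1/10}))$, we obtain for $|z|\le1/2$

$$\frac{\lambda(z)\Phi(z)}{m\Phi(0)}=\big(1+O(m^{-1/10})\big)\exp\int_0^1\frac{z\,\gamma(u)}{1-zy}\,dy.\tag{9}$$

In particular, $|\Phi(z)|\asymp\Phi(1/2)$ on this disc. Combining (5)–(8) yields $N(z)=W\Phi(z)(1+O(\delta))$ for $|z|\le1/4$. Hence $N(0)>0$ and, by (9),

$$\boxed{\ \ln\frac{\lambda(z)N(z)}{mN(0)}=\sum_{i\ge0}\mu_iz^{i+1}+O(\delta)\qquad\text{for }|z|\le\tfrac14.\ }$$

Cauchy's estimates for the coefficients conclude the proof. □

**Theorem 3.2.** *For every rule and all $3\le m\le n$, the estimators of Section 1.3 satisfy, with probability at least $1-Cm^{-1/10}$,*

$$\max_{2\le j\le m}|\hat\Gamma_j-\Gamma_j|\le C\frac m{\ln m}.$$

*The same bound holds for the expectation of this maximum.*

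*Proof.* We work on the event of Proposition 3.1. The polynomial $P_r$ has degree $r-1$, leading coefficient $4^{r-1}$, and all its roots in $(0,1)$. Its coefficients $c_{r,i}$ therefore satisfy $\sum_i|c_{r,i}|4^i\le20^{r-1}$, and $|\hat b_r-b_r|\lesssim20^rR^{-1/3}$. Let $f_k(\theta)=\sum_{r\ge1}\eta(r/k)b_r\sin(r\theta)$. Since $20^k\le R^{1/6}$,

$$\|\hat f-f_k\|_\infty\lesssim R^{-1/6}.\tag{10}$$

Let $K(x)=\frac1{2\pi}\int\eta(t)e^{itx}dt$. This is a Schwartz function with integral $1$ whose moments of positive order vanish. Comparing Fourier coefficients shows that

$$f_k(\theta)=\int_{\mathbb R}K(x)f(\theta-x/k)\,dx.\tag{11}$$

When $u\le2m$, we have $\tau+y\ge1/3$. On that range, every derivative of $\theta\mapsto u(\theta)/m$ is bounded uniformly in $\tau$. For $j\le m$, the function $\varphi=u'\,\mathbb 1_{[0,\theta_j]}$ thus has total variation $O(m)$ on $\mathbb R$. As $|f|\le1$, (11) gives

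$$\Big|\int\varphi\,(f_k-f)\Big|\le\int|K(x)|\,\|\varphi(\cdot+x/k)-\varphi\|_1\,dx\lesssim\frac mk.$$

We have $\int\varphi f=\Gamma_j$ and $k\asymp\ln m$. Together with (10), this shows that

$$\boxed{\ \max_{2\le j\le m}|\hat\Gamma_j-\Gamma_j|\lesssim\frac mk+mR^{-1/6}\lesssim\frac m{\ln m}.\ }$$

Outside the event the error is at most $m$, which gives the bound in expectation. □

**Corollary 3.3.** *There are estimators $\tilde\Gamma_3,\dots,\tilde\Gamma_n$ such that, for every rule and every $j_0\ge3$,*

$$\mathbb P\Big(|\tilde\Gamma_j-\Gamma_j|\le C\frac j{\ln j}\ \text{ for all }j_0\le j\le n\Big)\ge1-Cj_0^{-1/10}.$$

*Proof.* Estimate $\Gamma_j$ at the scale $m=\min(n,2^{\lceil\log_2j\rceil})$, which lies in $[j,2j]$. Then sum the failure probabilities over the distinct scales used. □

**Remark (time resolution).** Taking differences, the mean of the parameter over the last $w$ steps before time $m$ is estimated consistently whenever $w\ln m/m\to\infty$. The rule may be arbitrary before and after this window, and $n\ge m$ may grow at any speed.

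### 3.2 Lower Bound

We now show that the rate is optimal, even for deterministic rules and for estimators that use the whole tree.

**Theorem 3.4.** *For all large $m$, all $n\ge2m$ and every estimator $\hat\Gamma_m$, there is a deterministic rule such that*

$$\mathbb E|\hat\Gamma_m-\Gamma_m|\ge c\,\frac m{\ln m}.$$

The construction has a parameter $\beta\ge0$. We take $\beta=0$ for this theorem and $\beta>0$ in Section 4. Set

$$M=\lfloor2m/3\rfloor,\qquad\gamma_*=\bar\gamma/2,\qquad q=\lceil\beta\rceil+3,\qquad k_*=\lceil2\log_2M\rceil.$$

Let $\omega$ be $2qk_*+1$ or $2qk_*+2$, so that $\omega\asymp\ln m$. Let $h=c_0\omega^{-1-\beta}$, where $c_0$ is a small constant. Define $G$ on $[M,2M]$ by

$$u=\frac M2(3-\cos\vartheta),\qquad G(u)=hM\sin^{2q}(\vartheta)\sin(\omega\vartheta),\qquad0\le\vartheta\le\pi,$$

and put $G=0$ elsewhere. We compare the two profiles

$$g_\pm=\gamma_*\pm G'.$$

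Each application of $\frac d{du}=\frac2{M\sin\vartheta}\frac d{d\vartheta}$ lowers the power of $\sin\vartheta$ by at most two and contributes a factor $O(\omega/M)$. So $G$ is of class $C^{q-1}$ on $\mathbb R$, and

$$\|(g_\pm-\gamma_*)^{(r)}\|_\infty\lesssim c_0\,\omega^{r-\beta}M^{-r},\qquad0\le r\le\lceil\beta\rceil+1.\tag{12}$$

We choose $c_0$ so that $g_\pm$ take values in $[\bar\gamma/4,\bar\gamma]$.

**Lemma 3.5.** *Let $r\le k_*$, and let each of $\alpha_1,\dots,\alpha_r$ be one of the forms $du$ and $dG$. If $dG$ occurs an odd number of times, then*

$$\int_{M<u_1<\dots<u_r<2M}\alpha_1(u_1)\cdots\alpha_r(u_r)=0.$$

*Proof.* The derivative $du/d\vartheta$ is an odd trigonometric polynomial with frequencies $\pm1$. The derivative $dG/d\vartheta$ is an even one, with frequencies within $2q$ of $\pm\omega$. Let $J_i(\vartheta)$ be the integral of the first $i$ forms over $0<\vartheta_1<\dots<\vartheta_i<\vartheta$, with $J_0=1$. We prove the following by induction on $i$.

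- If $dG$ occurs an even number of times among the first $i$ forms, then $J_i$ is an even trigonometric polynomial with frequencies within $2qi$ of even multiples of $\omega$.
- Otherwise, $J_i$ is an odd trigonometric polynomial with frequencies within $2qi$ of odd multiples of $\omega$.

By the induction hypothesis, $J_i'=J_{i-1}\,\alpha_i/d\vartheta$ has frequencies in the stated set. In the first case $J_i'$ is odd, so its primitive is even and gains at most the frequency $0$. In the second case $J_i'$ is even, and it has no constant term because $2qi<\omega$. Its primitive vanishing at $0$ is then an odd trigonometric polynomial.

An odd trigonometric polynomial vanishes at $\pi$, which proves the lemma. □

We turn a profile $g\in\{g_+,g_-\}$ into a prior on deterministic rules. Grow $T_M$ with the constant parameter $\gamma_*$. From time $u=M$ on, grow in continuous time, each vertex of degree $d$ receiving a new neighbour at rate $(1+g(u)(d-2))/u$. For $j\ge M$, let $\sigma_j$ be the time at which the size passes from $j$ to $j+1$.

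The total rate at size $j$ is $(j-2g(u))/u$, whatever the shape of the tree. Conditionally on $(\sigma_j)$, the successive trees therefore follow our model with the deterministic rule

$$\gamma_j=\gamma_*\quad(j<M),\qquad\gamma_j=g(\sigma_j)\quad(j\ge M).\tag{13}$$

Let $Q_\pm$ be the law of the unlabelled tree of size $n$ obtained from $g_\pm$.

Put $\sigma_{M-1}=M$ and $\Delta_j=\ln(\sigma_j/j)$. The integrated rates $e_j=\int_{\sigma_{j-1}}^{\sigma_j}(j-2g(u))\,du/u$ are independent standard exponentials, and

$$\Delta_j-\Delta_{j-1}=\frac{e_j-1}j+O\Big(\frac{1+e_j}{j^2}\Big),\qquad\Delta_{M-1}=O(1/M).$$

Hence, for $M-1\le i<j\le3M$,

$$\mathbb E(\Delta_j-\Delta_i)^2\lesssim\frac{j-i}{M^2},\qquad\mathbb E\Delta_j^2\lesssim\frac1M.\tag{14}$$

**Lemma 3.6.** *For $n\ge2m$, the total variation distance between $Q_+$ and $Q_-$ is $O(1/m)$.*

*Proof.* Write $1+g(d-2)=\phi_0+(d-1)\phi_1$, with $\phi_0=1-g$ and $\phi_1=g$. Give each vertex of degree $d$ one particle of type $0$ and $d-1$ particles of type $1$. A particle of type $t$ fires at rate $\phi_t(u)/u$. When a particle at $v$ fires, a new leaf is attached to $v$. The leaf receives a particle of type $0$, and $v$ receives an extra particle of type $1$.

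The $2M-2$ particles present at time $M$ generate independent clusters. Name the particles of a cluster by their type and order of creation. The *record* of a cluster is the ordered list of the particles that fire during $[M,2M]$, without the firing times. The unlabelled tree at time $2M$ is a function of $T_M$ and the records.

Consider a cluster whose ancestor has type $t_0$. Since $\phi_0+\phi_1=1$, its total rate after $i$ firings is $(\phi_{t_0}(u)+i)/u$. A given record with firing types $t_1,\dots,t_r$ thus has probability

$$\exp\Big(-\int_M^{2M}\frac{\phi_{t_0}(u)}u\,du\Big)\,(2M)^{-r}\int_{M<u_1<\dots<u_r<2M}\prod_{i=1}^r\phi_{t_i}(u_i)\,du_i.$$

Expand the last integral in the forms $du$ and $dG$. Replacing $g_+$ by $g_-$ only changes the sign of the terms with an odd number of forms $dG$. For $r\le k_*$, these terms vanish by Lemma 3.5. The exponential factor does not depend on the record. Conditionally on at most $k_*$ firings, the record therefore has the same law under $g_+$ and $g_-$.

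One plus the number of firings is dominated by a rate-one Yule process at time $\ln2$, which is geometric with parameter $1/2$. So some cluster fires more than $k_*$ times with probability at most $2M\,2^{-k_*}\le2/M$. The two unlabelled trees at time $2M$ can thus be coupled to agree with probability $1-O(1/M)$.

By (14), their size is at most $3M\le n$ with probability $1-O(1/M)$. After time $2M$ both grow with parameter $\gamma_*$, so the coupling extends to size $n$. □

*Proof of Theorem 3.4.* Take $\beta=0$ and $\omega$ odd. Then $|G(3M/2)|=hM$ and $|m-3M/2|\le2$, so $|G(m)|\gtrsim m/\ln m$. Put $a_\pm=(m-2)\gamma_*\pm G(m)$.

By (12), the function $t\mapsto g_\pm(e^t)$ is $O(\omega)$-Lipschitz. With (14), this gives $\mathbb E|g_\pm(\sigma_j)-g_\pm(j)|\lesssim\omega/\sqrt m$ for $M\le j<m$. Also $\sum_{j=2}^{m-1}g_\pm(j)=a_\pm+O(\omega)$. Under the priors (13), therefore,

$$\mathbb E_\pm|\Gamma_m-a_\pm|\lesssim\sqrt m\ln m.$$

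For any estimator, the triangle inequality under an optimal coupling gives

$$\mathbb E_+|\hat\Gamma_m-a_+|+\mathbb E_-|\hat\Gamma_m-a_-|\ge|a_+-a_-|\,\big(1-d_{\mathrm{TV}}(Q_+,Q_-)\big).\tag{15}$$

By Lemma 3.6, we conclude that

$$\boxed{\ \max_\pm\ \mathbb E_\pm|\hat\Gamma_m-\Gamma_m|\gtrsim\frac m{\ln m}.\ }$$

Each of these two risks is an average over deterministic rules, so some deterministic rule has a risk at least as large. □

## 4 Locally Smooth Rules

### 4.1 Context

We now estimate the single value $\gamma_m$, assuming regularity near time $m$ only.

For $\beta,\Lambda>0$, let $r=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,\Lambda)$ consists of the functions $g:[1/2,2]\to[0,\bar\gamma]$ whose derivatives of orders $1,\dots,r$ exist and are bounded by $\Lambda$, and which satisfy

$$|g^{(r)}(s)-g^{(r)}(t)|\le\Lambda|s-t|^{\beta-r}.$$

A rule is *$(\beta,\Lambda)$-smooth at $m$* if, almost surely, there is $g\in\mathcal H(\beta,\Lambda)$ with $\gamma_j=g(j/m)$ for $m/2\le j<2m$. At other times it is an arbitrary rule.

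### 4.2 Upper Bound

The estimator $\hat\gamma_m$ of Section 1.3 does not use $\beta$ or $\Lambda$.

**Theorem 4.1.** *For $m\ge4$, $n\ge2m$ and every rule that is $(\beta,\Lambda)$-smooth at $m$,*

$$\mathbb E|\hat\gamma_m-\gamma_m|\le C(\ln m)^{-\beta}.$$

*Proof.* At $u=m$ we have $y=(1-\tau)/2\in[1/4,1/2]$, so $\theta_m\in[\pi/2,2\pi/3]$. The derivatives of $u(\theta)/m$ are bounded where $u\le2m$. Hence a neighbourhood of $\theta_m$ of fixed size is mapped into $[3m/4,3m/2]$. On this neighbourhood,

$$f(\theta)=g(u(\theta)/m)+O\big(m^{-\min(\beta,1)}\big).$$

Let $P$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $t\mapsto g(u(\theta_m+t)/m)$ at $0$. Its coefficients are bounded, and $P(0)=\gamma_m$. For all real $t$,

$$|f(\theta_m+t)-P(t)|\lesssim|t|^\beta+m^{-\min(\beta,1)}.$$

For small $t$ this is Taylor's formula, and for other $t$ it follows from $|f|\le1$. The moments of $K$ give $\int K(x)P(-x/k)\,dx=P(0)$. By (11),

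$$\boxed{\ |f_k(\theta_m)-\gamma_m|\lesssim k^{-\beta}+m^{-\min(\beta,1)}\lesssim(\ln m)^{-\beta}.\ }$$

We conclude with (10), which fails with probability $O(m^{-1/10})$. □

### 4.3 Lower Bound

**Theorem 4.2.** *Fix $\beta,\Lambda>0$. For all large $m$, all $n\ge2m$ and every estimator $\hat\gamma_m$, there is a deterministic rule, $(\beta,\Lambda)$-smooth at $m$, such that*

$$\mathbb E|\hat\gamma_m-\gamma_m|\ge c(\ln m)^{-\beta}.$$

*Proof.* We use the construction of Section 3.2 with this $\beta$ and with $\omega$ even. Then $|G'(3M/2)|=2h\omega$, so by (12)

$$|g_+(m)-g_-(m)|\gtrsim\omega^{-\beta}.\tag{16}$$

Interpolating between the bounds (12) of orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ shows that $t\mapsto g_\pm(mt)$ belongs to $\mathcal H(\beta,\Lambda/2)$ when $c_0$ is small. The rules (13) need not be smooth, because the times $\sigma_j$ fluctuate. We replace them by smooth rules at a negligible cost.

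To measure this cost, consider two deterministic rules with values in $[\bar\gamma/4,\bar\gamma]$. On this interval, $|d-2|/(1+\gamma(d-2))$ is bounded uniformly in $d\ge1$. Their transition probabilities at step $j$ therefore have ratio $1+O(|\gamma_j-\gamma_j'|)$, and chi-square divergence $O((\gamma_j-\gamma'_j)^2)$. By the chain rule for relative entropy and Pinsker's inequality, the two laws of $T_n$ satisfy

$$d_{\mathrm{TV}}^2\lesssim\sum_j(\gamma_j-\gamma_j')^2.\tag{17}$$

Choose a grid of integers from $M$ to $3M$, endpoints included, with spacings of order $M^{9/10}$. Let $\mathcal E$ be the event that $|\Delta_j|\le M^{-1/5}$ at all grid points. By (14), $\mathbb P(\mathcal E^c)\lesssim M^{-1/2}$.

If $\beta>1$, or if $\mathcal E$ fails, put $D=0$. Otherwise, let $D$ be the continuous function that vanishes on $[0,M]$, equals $\Delta_j$ at the grid points $j>M$, is linear between grid points, and is constant after $3M$. The new prior is the law of the rule

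$$\tilde\gamma_j=g_\pm\big(je^{D(j)}\big).$$

We always have $|D|\le M^{-1/5}$ and $|uD'(u)|\lesssim M^{-1/10}$. So $u\mapsto ue^{D(u)}$ is $2$-Lipschitz, and it is the identity when $\beta>1$. In both cases $(\tilde\gamma_j)$ is $(\beta,\Lambda)$-smooth at $m$. Moreover, $\tilde\gamma_m=g_\pm(m)+o(\omega^{-\beta})$ uniformly.

On $\mathcal E$, the new rule and the rule (13) both equal $\gamma_*$ outside $[M,3M]$. By (12) and (14),

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_j(\tilde\gamma_j-\gamma_j)^2\Big]\lesssim\omega^{2-2\beta}\sum_{j=M}^{3M}\mathbb E\big[\mathbb 1_{\mathcal E}(\Delta_j-D(j))^2\big]\lesssim\begin{cases}\omega^{2-2\beta}&\text{if }\beta>1,\\ \omega^{2-2\beta}M^{-1/10}&\text{if }\beta\le1.\end{cases}$$

Both bounds tend to $0$ as $m\to\infty$. By (17) and Lemma 3.6, the laws of the unlabelled tree under the two new priors are at total variation distance $o(1)$, uniformly in $n\ge2m$. We apply the argument of (15) with $a_\pm=g_\pm(m)$. Together with (16), it gives

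$$\boxed{\ \max_\pm\ \mathbb E_\pm|\hat\gamma_m-\tilde\gamma_m|\gtrsim(\ln m)^{-\beta}.\ }$$

Both priors are supported on deterministic rules that are $(\beta,\Lambda)$-smooth at $m$, which proves the theorem. □

**Remark (recent times).** The lower bounds assume $m\le n/2$. Theorem 3.2 holds up to $m=n$, but we do not determine the optimal rate when $m/n\to1$.
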